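\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathsf{d}}
\newcommand{\dS}{\mathsf{d}_S}
\newcommand{\dE}{\mathsf{d}_E}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the shape theorem for Fermat costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallo, Jonckheere and Wences recently studied a first-passage percolation model, built on a random sample from a compact manifold, in which the exponent applied to the step lengths grows along the path. Their shape theorem identifies the limit of the rescaled costs as an infimum of space-time integrals. We give a short proof of this theorem. Like theirs, it starts from the constant-exponent theorem of Hwang, Damelin and Hero. The power mean inequality takes the place of a first-moment count of paths, and a pursuit construction takes the place of the curvature estimates. Euclidean and Riemannian step lengths are covered by one argument, under weaker conditions on the scales.
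\end{abstract}

\section{Introduction}

\paragraph{First-passage percolation with a moving exponent.}
In the Euclidean first-passage percolation (FPP) of Howard and Newman \cite{HN}, a path hops between Poisson points and pays $t^\alpha$ for a step of length $t$, where $\alpha>1$. When the points are an i.i.d.\ sample of size $n$ from a density $f$ on a $d$-dimensional manifold $S$, the least cost of a path is called the sample Fermat distance. Multiplied by $n^{(\alpha-1)/d}$, it converges \cite{HDH,GJS,FBMG} to a constant $\mu(d,\alpha)>0$ times
\begin{equation}\label{eq:Dinf}
D_\infty(x,y):=\inf_\Gamma\int_0^L f(\Gamma(t))^{-\frac{\alpha-1}{d}}\,dt .
\end{equation}
Here and below, $\Gamma\colon[0,L]\to S$ ranges over piecewise smooth unit-speed curves from $x$ to $y$, of any length $L$.

Gallo, Jonckheere and Wences \cite{GJW}, motivated by the learning of asymmetric distances from data, let the exponent increase along the path according to a function $A$. Their main result \cite[Theorem 2.2]{GJW} is that \eqref{eq:Dinf} must then be replaced by
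\begin{equation}\label{eq:Cinf}
C_\infty(x,y):=\inf_\Gamma\int_0^L e^{-\frac{A(t)}{d}}f(\Gamma(t))^{-\frac{\alpha-1}{d}}\,dt .
\end{equation}
Theirs is the only earlier proof that we know of. It takes the constant-exponent theorem of \cite{HDH} as given. We take the same theorem as given, and use no other result on FPP.

\paragraph{Main simplifications.}
Three parts of the argument in \cite{GJW} turn out to be avoidable.

\emph{Counting paths.} To change the exponent one must rule out paths whose cost comes from very short steps. In \cite[Proposition 3.5 and Lemma B.1]{GJW} the number of steps of a geodesic is bounded by estimating the expected number of cheap paths. We observe that it suffices to know the \emph{mean} step up to a small power of $n$. This follows at once from a bound on the number of sample points in a ball. (We do not recover the sharper step count of \cite{GJW}, which has its own interest.)

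\emph{Controlling curvature.} The exponent is updated only after a displacement of at least $\delta_n$, whereas \eqref{eq:Cinf} is driven by arc length, and a good curve may fold back on itself to gain time. In \cite[Section 3.4]{GJW} the two clocks are compared through a reduction to curves of bounded curvature. We instead chase an arbitrary curve with steps of a fixed length, overshooting when necessary. The clocks then agree by construction.

\emph{Changing the distance.} Our argument applies to Euclidean and Riemannian step lengths alike, so the transfer in \cite[Appendix A]{GJW} is not needed.

\paragraph{Ideas taken from earlier work.}
The passage through a mesoscopic sum, the upper bound by the longest step in \eqref{eq:means}, and the concatenation in Lemma \ref{lem:concat} come from \cite{GJW}. Excluding long steps by inserting sample points is a standard device; see \cite[Lemma 3]{HDH}. Inequalities between $\ell^p$ norms were used to compare Fermat distances with different exponents in \cite[Section 3]{MD}. Lemma \ref{lem:pursuit} adapts the rule of simple pursuit from pursuit--evasion games; see for instance \cite{ABG}.

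\paragraph{Organization of the paper.}
The model and the results are in Section \ref{sec:main}, and the tools in Section \ref{sec:prelim}. The proof occupies Sections \ref{sec:step1}--\ref{sec:final}. Since \cite{HDH} assumes $d\ge2$ while \cite{GJW} allows $d=1$, Appendix \ref{app} proves the constant-exponent theorem on a circle.

\section{The model and the main results}\label{sec:main}

\subsection{The microscopic cost}

Let $Q_n$ consist of $n$ independent points with density $f$ on a manifold $S\subset\R^D$. The symbol $\dd$ stands for either the Riemannian distance $\dS$ or the Euclidean distance $\dE$. A \emph{path} is a finite sequence $\gamma=(q_1,\dots,q_{m+1})$ of points of $S$, with repetitions allowed. A \emph{marking} of $\gamma$ is a sequence of indices $1=\iota(1)<\dots<\iota(\ell)\le m+1$ such that
\[
\dd(q_{\iota(k)},q_{\iota(k+1)})\ge\delta_n\qquad(1\le k<\ell).
\]
Put $I(i):=\max\{k:\iota(k)\le i\}$ and $\alpha_k:=\alpha+A(k\delta_n)/\log n$.

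\begin{definition}[{\cite[Definition 2.1]{GJW}}]
The \emph{microscopic Fermat cost} from $x$ to $y$ is
\[
C_n^{\dd}(x,y):=\inf_{\gamma,\iota}\ \sum_{i=1}^{m}\dd(q_i,q_{i+1})^{\alpha_{I(i)}},
\]
where $\gamma$ runs over paths from $x$ to $y$ in $Q_n\cup\{x,y\}$ and $\iota$ over markings of $\gamma$.
\end{definition}

\subsection{Assumptions}

The following hold throughout.

\begin{assumption}\label{as:S}
$S$ is a smooth, compact, connected submanifold of $\R^D$ without boundary, of dimension $d\ge1$, with the induced metric. The density $f$ is smooth and strictly positive.
\end{assumption}

\begin{assumption}\label{as:A}
We have $\alpha>1$, and $A\colon[0,\infty)\to[0,A_{\max}]$ is non-decreasing and uniformly continuous, with $A_{\max}<\infty$.
\end{assumption}

\begin{assumption}\label{as:scales}
The positive sequences $\delta_n$ and $b_n$ satisfy $\delta_n\to0$, $\delta_n/b_n\to0$, and $\delta_n\ge Cn^{-(1-\eta)/d}$ for some $C>0$ and $\eta\in(0,1)$.
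\end{assumption}

Assumptions \ref{as:S} and \ref{as:A} describe the setting of \cite{GJW}, where the absence of boundary is implicit in Lemma 3.1 and in the use of \cite{HDH}. As for the scales, \cite{GJW} requires the same lower bound on $\delta_n$, together with $\delta_n=O(n^{(\eta'-1)/d})$ and $n^{(\alpha\eta'-1)/d}=o(b_n)$ for some $\eta'\in(\eta,1/\alpha)$. These conditions imply Assumption \ref{as:scales}.

\subsection{Statements}

Events $\mathcal E_n$ are said to hold \emph{with overwhelming probability} (w.o.p.) if there are $c_0,c_1>0$ such that $\Prob(\mathcal E_n^c)\le e^{-c_0n^{c_1}}$ for all large $n$. This property is preserved by finite intersections. We write
\[
\kappa_n:=n^{\frac{\alpha-1}{d}}/\mu(d,\alpha).
\]

\begin{theorem}[Shape theorem]\label{thm:main}
Let $\dd\in\{\dS,\dE\}$ and $\eps>0$. Then w.o.p.
\[
\sup_{\substack{x,y\in S\\ \dS(x,y)\ge b_n}}\left|\frac{\kappa_nC_n^{\dd}(x,y)}{C_\infty(x,y)}-1\right|<\eps .
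\]
Moreover, $\kappa_nC_n^{\dd}(x,y)\to C_\infty(x,y)$ almost surely for all $x,y\in S$.
\end{theorem}

As $\dd\le\dS$, the supremum includes all pairs with $\dd(x,y)\ge b_n$, so this contains \cite[Theorem 2.2]{GJW}. Dividing the statements for $\dE$ and $\dS$ gives the equivalence of the two costs \cite[Proposition 2.1]{GJW}.

The proof also gives the convergence of the rescaled cost spaces \cite[Theorem 2.3]{GJW}, in the network distance of \cite{CM}. Explicitly:

\begin{corollary}\label{cor:spaces}
For every $\eps>0$, w.o.p.\ there is a set $R\subset Q_n\times S$ which projects onto both factors and satisfies $|\kappa_nC_n^{\dd}(q,q')-C_\infty(x,x')|\le\eps$ for all $(q,x),(q',x')\in R$.
\end{corollary}

\subsection{Overview of the proof}

For a path $\gamma$ put $H_p^{\dd}(\gamma):=\sum_i\dd(q_i,q_{i+1})^p$. For a finite set $V\subset S$, let $D_{V,p}^{\dd}(u,v)$ be the minimum of $H_p^{\dd}$ over paths from $u$ to $v$ in $V$.

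Given $x,y\in S$, let $V=Q_n\cup\{x,y\}$. A \emph{chain} from $x$ to $y$ is a sequence $\mathbf u=(u_0,\dots,u_\ell)$ in $V$, with $\ell\ge1$, $u_0=x$ and $u_\ell=y$, such that $\dd(u_{k-1},u_k)\ge\delta_n$ for $1\le k<\ell$. The last link is unconstrained. Cutting a marked path at its marks, and conversely concatenating paths along a chain, we obtain the identity
\begin{equation}\label{eq:chain}
C_n^{\dd}(x,y)=\inf_{\mathbf u}\ \sum_{k=1}^{\ell}D_{V,\alpha_k}^{\dd}(u_{k-1},u_k).
\end{equation}
The two steps of the proof pass through the mesoscopic sum
\[
\Sigma(\mathbf u):=\sum_{k=1}^{\ell}e^{-A(k\delta_n)/d}\,D_\infty(u_{k-1},u_k).
\]
\begin{itemize}
\item \textbf{Step 1} compares the rescaled sum in \eqref{eq:chain} with $\Sigma(\mathbf u)$, term by term.
\item \textbf{Step 2} is deterministic, and compares $\Sigma(\mathbf u)$ with the integrals in \eqref{eq:Cinf}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

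\subsection{Notation and geometry}

We abbreviate $\delta=\delta_n$, $w(t)=e^{-A(t)/d}$, $\rho=f^{-(\alpha-1)/d}$ and $H_p=H_p^{\dS}$. The relation $X=e^{\pm\eps}Y$ means $e^{-\eps}Y\le X\le e^{\eps}Y$. Bounds written with $O(\cdot)$ or $o(\cdot)$ refer to $n\to\infty$. They are deterministic, and uniform in all points, paths and curves. Balls are closed $\dS$-balls.

We use some standard consequences of compactness. The injectivity radius of $S$ is positive, the volume of a ball of small radius $r$ is comparable to $r^d$, and both $\dS$ and $D_\infty$ have minimizing geodesics. There is $\Lambda\ge1$ such that
\begin{equation}\label{eq:geom}
\dd\le\dS\le\Lambda\,\dd,\qquad\text{and}\qquad
\frac{\dd(u,v)}{\dS(u,v)}\to1\ \text{ uniformly as }\dS(u,v)\to0 .
\end{equation}
Since $w$ and $\rho$ are bounded away from $0$ and $\infty$, both $D_\infty$ and $C_\infty$ lie between positive constant multiples of $\dS$.

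\subsection{Two facts about the sample}

Let $D_n(u,v):=D^{\dS}_{Q_n\cup\{u,v\},\alpha}(u,v)$ be the usual sample Fermat distance.

\begin{theorem}[Hwang, Damelin and Hero]\label{thm:HDH}
Let $\lambda\in(0,1)$ and $\eps>0$. Then w.o.p.
\[
\kappa_nD_n(u,v)=e^{\pm\eps}D_\infty(u,v)\quad\text{for all $u,v\in S$ with }\dS(u,v)\ge n^{-(1-\lambda)/d}.
\]
\end{theorem}

For $d\ge2$ this is Theorem 1 of \cite{HDH} together with the paragraph that follows it. The version with a shrinking separation is stated as a theorem in \cite[Section 2]{FBMG}, where the failure probability is bounded by $\exp(-\theta n^{\lambda/(d+2\alpha)})$ for some $\theta>0$. For $d=1$ see Appendix \ref{app}.

\begin{lemma}\label{lem:balls}
Let $\beta\in(0,1)$ and $r=n^{-(1-\beta)/d}$. There is a constant $M$ such that w.o.p.\ every ball of radius $r$ contains at least one and at most $Mn^\beta$ points of $Q_n$.
\end{lemma}

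\begin{proof}
A maximal $r/2$-separated subset $Z$ of $S$ has $O(r^{-d})=O(n)$ points. Every ball of radius $r$ contains $B(z,r/2)$ and is contained in $B(z,2r)$ for some $z\in Z$. The numbers of sample points in the latter two balls are binomial, with means comparable to $nr^d=n^\beta$. By Chernoff's bound each is between half and twice its mean, except with probability $2e^{-cn^\beta}$. Take a union bound over $Z$.
\end{proof}

\section{Step 1: From the microscopic cost to the mesoscopic sum}\label{sec:step1}

\begin{proposition}\label{prop:link}
Let $\eps>0$. Then w.o.p., for all $a\in[0,A_{\max}]$, all sets $V=Q_n\cup\{x,y\}$ with $x,y\in S$, and all $u,v\in V$ with $\dS(u,v)\ge\delta/2$,
\[
\kappa_nD^{\dd}_{V,\,\alpha+a/\log n}(u,v)=e^{\pm\eps}\,e^{-a/d}\,D_\infty(u,v).
\]
\end{proposition}

Call a path \emph{optimal} if its vertices are distinct and it attains $D^{\dd'}_{V,p}(u,v)$ for some $\dd'\in\{\dS,\dE\}$, $p\ge\alpha$, $V=Q_n\cup\{x,y\}$ and $u,v\in V$. Every such minimum is attained by an optimal path, because loops can be erased.

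\begin{lemma}\label{lem:steps}
There is a constant $K$ for which the following holds on the event of Lemma \ref{lem:balls}. If the endpoints of an optimal path are at $\dS$-distance at least $r$, then the mean $\bar t$ and the maximum $t_{\max}$ of the $\dS$-lengths of its steps satisfy
\[
\frac{r}{2(Mn^\beta+2)}\le\bar t\le t_{\max}\le Kr .
\]
\end{lemma}

\begin{proof}
Let the path have $m$ steps and total length $L=m\bar t\ge r$. Group its vertices according to the value of $\lfloor s/r\rfloor$, where $s$ is the length travelled up to the vertex. There are at most $L/r+1\le2L/r$ groups. Each lies in a ball of radius $r$, so has at most $Mn^\beta+2$ members. Hence $m\le2(Mn^\beta+2)L/r$, which is the lower bound.

Since $\alpha>1$, we may fix an integer $K>3\Lambda$ with $K(3\Lambda/K)^\alpha<1$. Suppose that some step $(q,q')$ has $t=\dS(q,q')>Kr$. Divide a minimizing geodesic from $q$ to $q'$ into $K$ equal parts, and move each interior division point to a sample point within distance $r$. This gives $K$ steps from $q$ to $q'$, each of $\dd'$-length at most
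\[
t/K+2r\le3t/K\le(3\Lambda/K)\,\dd'(q,q').
\]
Together they cost at most $K(3\Lambda/K)^p\,\dd'(q,q')^p<\dd'(q,q')^p$, contradicting optimality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:link}]
Choose $0<\beta<\eta/\alpha$ with $2\beta A_{\max}<\eps/2$, and work on the event of Lemma \ref{lem:balls}. By Assumption \ref{as:scales},
\begin{equation}\label{eq:small}
r=o(\delta),\qquad \kappa_nr^\alpha=O\big(n^{-(1-\alpha\beta)/d}\big)=o(\delta).
\end{equation}
Put $h=a/\log n$. For a path $\gamma$ with $\dS$-step lengths $t_1,\dots,t_m$, the power mean inequality gives
\[
\frac1m\sum_it_i^{\alpha+h}\ \ge\ \Big(\frac1m\sum_it_i^\alpha\Big)^{1+h/\alpha}\ \ge\ \bar t^{\,h}\cdot\frac1m\sum_it_i^\alpha .
\]
Therefore
\begin{equation}\label{eq:means}
\bar t^{\,h}\,H_\alpha(\gamma)\le H_{\alpha+h}(\gamma)\le t_{\max}^h\,H_\alpha(\gamma).
\end{equation}
Let $\gamma$ be any optimal path from $u$ to $v$. For large $n$, Lemma \ref{lem:steps} places both $\bar t$ and $t_{\max}$ in $[n^{-1/d-2\beta},n^{-1/d+2\beta}]$, so their $h$-th powers are $e^{\pm2\beta a}e^{-a/d}$. Also $H^{\dd}_{\alpha+h}(\gamma)=(1+o(1))H_{\alpha+h}(\gamma)$, by \eqref{eq:geom} and $t_{\max}\le Kr$. Thus for large $n$, uniformly in $a$,
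\begin{equation}\label{eq:swap}
H^{\dd}_{\alpha+h}(\gamma)=e^{\pm\eps/2}\,e^{-a/d}\,H_\alpha(\gamma).
\end{equation}

First let $\gamma$ attain $D_n(u,v)$. It lies in $V$, so \eqref{eq:swap} yields
\[
D^{\dd}_{V,\alpha+h}(u,v)\le e^{\eps/2}e^{-a/d}D_n(u,v).
\]
Next let $\gamma$ attain $D^{\dd}_{V,\alpha+h}(u,v)$. At most two of its interior vertices lie outside $Q_n$. Deleting them leaves a path in $Q_n\cup\{u,v\}$ with at most two new steps, each of length at most $3Kr$. Hence $D_n(u,v)\le H_\alpha(\gamma)+2(3Kr)^\alpha$, and \eqref{eq:swap} yields
\[
D^{\dd}_{V,\alpha+h}(u,v)\ge e^{-\eps/2}e^{-a/d}\big(D_n(u,v)-2(3Kr)^\alpha\big).
\]
Multiply both bounds by $\kappa_n$ and apply Theorem \ref{thm:HDH} with $\lambda=\eta/2$ and accuracy $\eps/4$. The term $2\kappa_n(3Kr)^\alpha$ is $o(D_\infty(u,v))$ by \eqref{eq:small}, and the proposition follows.
\end{proof}

\section{Step 2: From the mesoscopic sum to the macroscopic cost}\label{sec:step2}

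The first lemma turns a chain into a curve, and the second turns a curve into a chain.

\begin{lemma}\label{lem:concat}
Every chain $\mathbf u$ from $x$ to $y$ satisfies $C_\infty(x,y)\le(1+o(1))\Sigma(\mathbf u)$.
\end{lemma}

\begin{proof}
Join consecutive points of $\mathbf u$ by $D_\infty$-geodesics and run through them at unit $\dS$-speed. The $k$-th geodesic starts no earlier than time $(k-1)\delta$. Along it, $w(t)\le w((k-1)\delta)=(1+o(1))w(k\delta)$, uniformly in $k$, because $A$ is non-decreasing and uniformly continuous. Insert this curve in \eqref{eq:Cinf}.
\end{proof}

\begin{lemma}[Pursuit]\label{lem:pursuit}
Fix $\eps\in(0,1)$ and a sequence $r=o(\delta)$. For all large $n$ the following holds whenever every ball of radius $r$ meets $Q_n$. For every unit-speed curve $\Gamma\colon[0,L]\to S$ there is a chain $\mathbf u$ from $x=\Gamma(0)$ to $y=\Gamma(L)$, all of whose links have $\dS$-length at least $\delta/2$, such that
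\[
\Sigma(\mathbf u)\le e^{2\eps}\int_0^Lw(t)\rho(\Gamma(t))\,dt+O(\delta).
\]
\end{lemma}

\begin{proof}
Put $\sigma=e^\eps\delta$, which is below the injectivity radius for large $n$. Let $m=\lfloor L/\delta\rfloor+1$, and set $\Gamma(t)=y$ for $t>L$. We construct points $z_0=x,z_1,\dots,z_m$ with
\begin{equation}\label{eq:pursuit}
\dS(z_{k-1},z_k)=\sigma,\qquad\dS(z_k,\Gamma(k\delta))\le\sigma .
\end{equation}
Given $z_{k-1}$, its distance $s$ to $\Gamma(k\delta)$ is at most $\sigma+\delta\le2\sigma$. Take a unit-speed geodesic $g\colon[0,\infty)\to S$ with $g(0)=z_{k-1}$ and $g(s)=\Gamma(k\delta)$, and let $z_k=g(\sigma)$. Since $|s-\sigma|\le\sigma$, this point satisfies \eqref{eq:pursuit}.

Let $u_0=x$, and for $1\le k\le m$ pick $u_k\in Q_n$ within distance $r$ of $z_k$. Then $\dS(u_{k-1},u_k)=(1+o(1))\sigma$, so $\dd(u_{k-1},u_k)\ge\delta$ for large $n$, by \eqref{eq:geom}. For $t\in[(k-1)\delta,k\delta]$, a minimizing $\dS$-geodesic from $u_{k-1}$ to $u_k$ stays within $O(\delta)$ of $\Gamma(t)$. As $\log\rho$ is uniformly continuous, for large $n$ we get
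\[
D_\infty(u_{k-1},u_k)\le(1+o(1))\,\sigma\rho(\Gamma(t))\le e^{2\eps}\delta\,\rho(\Gamma(t)).
\]
Using $w(k\delta)\le w(t)$ and averaging over these $t$,
\begin{equation}\label{eq:riemann}
w(k\delta)\,D_\infty(u_{k-1},u_k)\le e^{2\eps}\int_{(k-1)\delta}^{k\delta}w(t)\rho(\Gamma(t))\,dt .
\end{equation}

Both $u_{m-1}$ and $u_m$ are within $O(\delta)$ of $y=\Gamma(m\delta)$. They are at least $\delta$ apart, so one of them is at $\dS$-distance at least $\delta/2$ from $y$. Stop the sequence at that point and append $y$ to form $\mathbf u$. The last link contributes $O(\delta)$ to $\Sigma(\mathbf u)$. Summing \eqref{eq:riemann} over the other links and using $m\delta\le L+\delta$ completes the proof.
\end{proof}

\section{Final step: Proof of the shape theorem}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eps\in(0,1)$. W.o.p.\ the conclusions of Proposition \ref{prop:link} and of Lemma \ref{lem:balls}, with $\beta=\eta/2$, both hold. Assume that they do and that $n$ is large. Let $x,y\in S$ and $V=Q_n\cup\{x,y\}$.

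Proposition \ref{prop:link}, with $a=A(k\delta)$, applies to the $k$-th link of any chain $\mathbf u$ from $x$ to $y$. The only exception is a last link shorter than $\delta/2$, which contributes $O(\delta)$ to $\Sigma(\mathbf u)$. Together with Lemma \ref{lem:concat} this gives
\[
\kappa_n\sum_{k=1}^\ell D^{\dd}_{V,\alpha_k}(u_{k-1},u_k)\ge e^{-\eps}\Sigma(\mathbf u)-O(\delta)\ge e^{-2\eps}C_\infty(x,y)-O(\delta).
\]
Conversely, given a curve $\Gamma$ from $x$ to $y$, the proposition applies to every link of the chain $\mathbf u$ of Lemma \ref{lem:pursuit}. By \eqref{eq:chain},
\[
\kappa_nC_n^{\dd}(x,y)\le e^{\eps}\Sigma(\mathbf u)\le e^{3\eps}\int_0^Lw(t)\rho(\Gamma(t))\,dt+O(\delta).
\]
Take the infimum over $\mathbf u$ in the first bound and over $\Gamma$ in the second. We find that w.o.p., for all $x,y\in S$,
\begin{equation}\label{eq:final}
e^{-2\eps}C_\infty(x,y)-O(\delta_n)\le\kappa_nC_n^{\dd}(x,y)\le e^{3\eps}C_\infty(x,y)+O(\delta_n).
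\end{equation}
If $\dS(x,y)\ge b_n$, then $\delta_n/C_\infty(x,y)=O(\delta_n/b_n)=o(1)$. Since $\eps$ is arbitrary, the first assertion follows. The second follows from \eqref{eq:final} and the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spaces}]
With $r$ as in Lemma \ref{lem:balls}, the set $R=\{(q,x)\in Q_n\times S:\dS(q,x)\le r\}$ projects onto both factors w.o.p. Because $w$ is non-increasing, concatenation of curves shows that $C_\infty$ obeys the triangle inequality. Hence $|C_\infty(q,q')-C_\infty(x,x')|=O(r)$ for $(q,x),(q',x')\in R$. As $C_\infty$ is bounded, it remains to apply \eqref{eq:final} to $(q,q')$, with a smaller $\eps$.
\end{proof}

\appendix

\section{The constant-exponent theorem in dimension one}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:HDH} for $d=1$]
Here $S$ is a circle and $\mu=\mu(1,\alpha)=\int_0^\infty t^\alpha e^{-t}\,dt$. Let $\eps\in(0,1)$, $s=n^{\lambda-1}$ and $B=n^{\lambda/(8\alpha)}$.

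The sample cuts $S$ into $n$ gaps, which we list in cyclic order starting from the first point drawn. By the classical representation of uniform spacings, their masses under $f$ can be written as $E_i/T$, where the $E_i$ are independent standard exponentials and $T=\sum_iE_i$. We claim that w.o.p.
\begin{enumerate}
\item[(i)] $\max_iE_i\le B$;
\item[(ii)] over every run of at least $n^{\lambda/2}$ cyclically consecutive indices, the averages of $E_i$ and of $E_i^\alpha$ are $e^{\pm\eps}$ and $e^{\pm\eps}\mu$ respectively.
\end{enumerate}
Indeed, (i) fails with probability at most $ne^{-B}$. The truncated variables $E_i\wedge B$ and $(E_i\wedge B)^\alpha$ have means tending to $1$ and $\mu$. For them, Hoeffding's inequality bounds the probability of failure of (ii) on each of the at most $n^2$ runs by $4\exp(-cn^{\lambda/2}/B^{2\alpha})=4\exp(-cn^{\lambda/4})$. This proves the claim. Assume (i) and (ii) from now on. Then $T=e^{\pm\eps}n$, and every gap has length $O(B/n)$.

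For an arc $J$, let $G(J)$ be $n^{\alpha-1}$ times the sum of the $\alpha$-th powers of the lengths of the pieces into which $Q_n$ cuts $J$. A single piece contributes $O(B^\alpha/n)=o(s)$. Suppose first that $s\le|J|\le2s$, so that $f=(1+o(1))f_J$ on $J$, where $f_J$ is the value at the midpoint. The full gaps inside $J$ have total length $(1+o(1))|J|$, so their number $m$ is at least $n^{\lambda/2}$ for large $n$. By (ii) their total mass is $e^{\pm2\eps}m/n$, whence $m=e^{\pm3\eps}nf_J|J|$. The gap with index $i$ has length $e^{\pm2\eps}E_i/(nf_J)$. Using (ii) again,
\[
G(J)=e^{O(\eps)}\,n^{\alpha-1}\,m\mu\,(nf_J)^{-\alpha}+o(s)=e^{O(\eps)}\mu\int_J\rho .
\]
The last estimate extends to every arc of length at least $s$: cut it into arcs with lengths in $[s,2s]$, and note that each cut changes $G$ by $o(s)$.

Finally, let $\dS(u,v)\ge s$, and let $J,J'$ be the two arcs joining $u$ to $v$. Since $(t+t')^\alpha\ge t^\alpha+(t')^\alpha$, any path can be refined at no extra cost into one that steps only between neighbouring points of $Q_n\cup\{u,v\}$. Such a path covers $J$ or $J'$. Therefore
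\[
n^{\alpha-1}D_n(u,v)=\min\{G(J),G(J')\}=e^{O(\eps)}\mu\min\Big\{\int_J\rho,\int_{J'}\rho\Big\}=e^{O(\eps)}\mu D_\infty(u,v).
\]
The constant in $O(\eps)$ depends only on $\alpha$, so the theorem follows.
\end{proof}

\end{document}
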